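# Data-Driven Stocking of Indivisible Units in Bounded-Degree Transshipment Networks: Minimax Regret from √T to T/log T

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a firm that orders whole units of a perishable product at $n$ locations and transships along the edges of a graph. Demand has an unknown distribution. It is bounded and i.i.d. over time, and it may be arbitrarily correlated across locations. We determine the minimax regret per location over $T$ periods, in the worst case over costs and over the networks of a class, whatever their size. For networks of maximum degree $\Delta\ge3$, it is $\Theta(T/\log T)$, although $O(\sqrt T)$ is attainable when stock is divisible or demands are independent. For the class of bounded-degree networks whose $\ell$-vertex subgraphs have separators of size $O(\ell^\sigma)$, with $\sigma<1$ and large enough constants, it is $T^{\max\{\sigma,1/2\}+o(1)}$. A subgraph-closed class of bounded degree has a regret exponent below one if and only if it has such separators. On every bounded-degree expander, with worst-case costs, the total regret is $n^{1-o(1)}\min\{T,\sqrt{nT}\}$. A plug-in algorithm attains all of these rates. The lower bounds come from embedding locally decodable codes in transshipment networks, and they hold regardless of computing power.

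**Keywords:** transshipment; indivisible inventory; minimax regret; graph separators; locally decodable codes

## 1. Introduction

Transshipment lets a chain cover a shortage at one location with a surplus at another. It matters most for slow-moving items, such as spare parts or a garment in a particular size. For these items, the decision is typically whether a location holds zero, one or two units, and it must be made from a short demand history.

Zhong, Yuan and He [1] studied this learning problem for two locations with divisible stock and parametric demand. Their algorithm estimates the distribution by maximum likelihood and orders as if the estimate were correct. Its regret is $O(\sqrt T)$, and $O(\log T)$ under a Lipschitz condition on the optimal order. They named larger networks and censored data as open directions.

On any fixed network with bounded demand, a $\sqrt T$ rate follows from standard arguments. The substantive question is how long a *large* network takes to learn. Every period brings one observation from each location, so one might expect the regret per location to be $O(\sqrt T)$ on all sparse networks. This is true for divisible stock. We show that it fails badly for whole units, and we identify the networks on which it fails.

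We assume bounded demand that is i.i.d. over time and arbitrarily correlated across locations. Unless stated otherwise, the worst case includes the costs, so transshipment lanes may be one-way or closed. Our results are as follows.

1. On networks of maximum degree $\Delta\ge3$, the minimax regret per location is $\Theta(T/\log T)$ (Theorem 2). Thus $e^{\Theta(1/\varepsilon)}$ periods are needed to guarantee an average loss of $\varepsilon$ per location at every network size. With a larger constant degree, the lower bound also holds when all lanes have the same cost. The tight examples have size exponential in $T$, but $T^{1+\delta}$ locations already force $T/(\log T)^{O(1/\delta)}$.
2. On the class of bounded-degree networks with separators of size $O(\ell^\sigma)$, $\sigma<1$, the regret exponent is exactly $\max\{\sigma,1/2\}$, provided the constants defining the class are large enough (Theorem 3). Bounded-degree planar networks have regret $O(\sqrt T\log T)$ per location.
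3. A subgraph-closed class of bounded degree admits an exponent below one if and only if it has such separators (Theorem 4).
4. On every bounded-degree expander, the total minimax regret is $n^{1-o(1)}\min\{T,\sqrt{nT}\}$ (Theorem 5).

The main contribution is the lower bound. It shows that integrality, usually viewed as a computational obstacle, is also a statistical one, and that the network's separators measure its severity. We also show that the plug-in principle of [1] attains these rates without tuning.

Section 2 discusses earlier work. Sections 3 and 4 give the model and the learning problem. Section 5 analyzes the algorithm, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Literature Review

### 2.1. Inventory Networks with Transshipment

Ref. [2] quantified the benefit of pooling, and Refs. [3,4] analyzed transshipment under a known demand distribution. Ref. [5] surveys the area. Ref. [6] showed that sparse expanders capture most of the value of full flexibility. Refs. [7,8] give robust and interpretable stocking rules for many locations. We ask instead how the graph affects the amount of data required.

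### 2.2. Data-Driven Inventory Management

Regret for a single newsvendor is well understood [9–11]. For vehicle repositioning with divisible inventory and censored demand, Ref. [12] proved an upper bound of $O(n^{2.5}\sqrt T)$ and a lower bound of $\Omega(n\sqrt T)$. For discrete decisions, the classical analysis of sample average approximation takes a union bound over the feasible set [13]. Ref. [14] compares integer and continuous sample complexities for general classes of objectives.

Besides [1], the closest work is by Epstein and Ma [15]. They place $Q$ whole units at $n$ warehouses before a matching stage, and they bound the sampling error from $t$ observations by $O(Q\sqrt{n\log n/t})$. Bounds of this type say nothing when $t<n$. Our upper bounds per location do not depend on $n$ when the degree is bounded. Our lower bound shows that the factor $\sqrt n$ cannot be improved by a power of $n$ in general. We know of no earlier lower bound of this kind for transshipment.

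### 2.3. Sources of the Techniques

Locally decodable codes were defined in [16]. The local decoders for Hadamard and Reed–Muller codes are classical [17]. Briët, Dvir and Gopi [18] showed that such codes correspond to failures of uniform convergence for smooth functions on the Boolean cube, and this idea underlies our lower bound. Representing a parity by two tracks that cross or run parallel is a known device in streaming lower bounds [19]. Our task is to realize the decoders as profits in one sparse network, and to ensure that orders which are not codewords gain nothing.

The upper bounds use recursive separation [20] and the extragradient method [21,22]. Local approximation of matching programs is a known theme [23]. Tuning a separator exponent by subdividing edges appears in [24].

## 3. Preliminaries

### 3.1. Inventory Network with Transshipment

Let $G=(V,E)$ be a graph on $n$ locations. We normalize the selling price to $1$ and let $c\in(0,1)$ be the purchase cost. Each edge provides a lane in each direction. Sending a unit from $i$ to $j$ costs $\tau_{ij}\in[0,1]$, and $\tau_{ii}=0$. A lane of cost $1$ earns nothing, and we call it *closed*.

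For an order $\mathbf y$ and a demand $\mathbf d$, the net revenue is

$$
S(\mathbf y,\mathbf d)=\max_{\boldsymbol\xi\ge0}\Big\{\sum_{i,j}(1-\tau_{ij})\xi_{ij}:\ \sum_j\xi_{ij}\le y_i,\ \ \sum_i\xi_{ij}\le d_j\Big\},\tag{1}
$$

where $(i,j)$ ranges over pairs with $i=j$ or $ij\in E$. Each unit crosses at most one lane, although a location may both send and receive. For integer data, (1) has an integer optimal solution. The profit is

$$
\Pi(\mathbf y,\mathbf d)=S(\mathbf y,\mathbf d)-c\sum_i y_i .
$$

For two locations with a common lane cost, this is the model of [1,4].

### 3.2. Separators and Minors

A *separator* of an $\ell$-vertex graph is a vertex set whose removal leaves components of at most $2\ell/3$ vertices. Let $\mathcal D_\Delta$ be the class of graphs of maximum degree at most $\Delta$. For $0\le\sigma<1$ and $A\ge1$, let $\mathcal S(\sigma,A,\Delta)$ consist of the graphs in $\mathcal D_\Delta$ in which every $\ell$-vertex subgraph has a separator of size at most $A\ell^\sigma$. Forests satisfy the separator condition with $\sigma=0$, and planar graphs with $\sigma=1/2$ [20].

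A graph $H$ is a *minor* of $G$ if $G$ contains disjoint trees $(\mathcal T_v)_{v\in V(H)}$, with an edge between $\mathcal T_v$ and $\mathcal T_{v'}$ whenever $vv'\in E(H)$. A graph is a *$\varphi$-expander* if every set $U$ of at most half its vertices has at least $\varphi|U|$ outgoing edges. We use three published facts.

**Fact 1** ([25]; see [24], Lemma 6). A graph of treewidth $w$ has a separator of size at most $w+1$.

**Fact 2** ([26]; see [24], Theorem 1). For positive integers $l,h$, an $n$-vertex graph has either a separator of size $O(n/l+lh^2\log n)$, or the complete graph on $h$ vertices as a minor with trees of radius at most $l\log_2n$.

**Fact 3** ([27], Theorem 1.1). There is an absolute constant $C_*$ such that, for $0<\varphi<1$, every $n$-vertex $\varphi$-expander in $\mathcal D_\Delta$ contains as a minor every graph $H$ with $|V(H)|+|E(H)|\le(\varphi/\Delta)^{C_*}n/(C_*\log_2 n)$.

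## 4. Problem Formulation

In each period $t=1,\dots,T$, with $T\ge2$, the firm orders $\mathbf y_t$, observes the demand $\mathbf D_t$ and earns $\Pi(\mathbf y_t,\mathbf D_t)$. Leftover stock perishes. The graph and the costs are known.

**Assumption 1.** The demands $\mathbf D_t$ are i.i.d. with an unknown distribution $P$ on $\{0,\dots,M\}^V$, where $M\ge1$ is a known constant.

**Assumption 2.** Orders consist of whole units: $\mathbf y_t\in\mathbb Z_+^V$.

Assumption 1 permits any dependence across locations. Assumption 2 also applies to the clairvoyant benchmark. Let $Q(\mathbf y,P)=\mathbb E_P\Pi(\mathbf y,\mathbf D)$. A policy $\phi$ chooses $\mathbf y_t$ from past observations, possibly at random. Its regret is

$$
R_T(\phi,P)=T\max_{\mathbf y\in\mathbb Z_+^V}Q(\mathbf y,P)-\mathbb E\sum_{t=1}^TQ(\mathbf y_t,P).
$$

The minimax regret of a graph $G$, and the regret per location of a class $\mathcal G$, are

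$$
R_T^*(G)=\sup_{c,(\tau_{ij})}\ \inf_\phi\ \sup_PR_T(\phi,P),\qquad
\rho_T(\mathcal G)=\sup_{G\in\mathcal G}\frac{R_T^*(G)}{|V(G)|}.
$$

Constants, including those in asymptotic notation, may depend on $M$ and on the parameters fixed in a statement. They never depend on $n$ or $T$.

The following standard bounds serve as a point of comparison. They are proved in Appendix A.1.

**Proposition 1.** *Let $G\in\mathcal D_\Delta$. Regret $O(n\sqrt T)$ is attainable if (a) both the firm and the benchmark may order real quantities, or (b) the coordinates of $\mathbf D_t$ are independent.*

## 5. Data-Driven Inventory Control Algorithm

An order of more than $Mn$ units is worse than ordering $M$ everywhere. Moreover, location $i$ can supply at most $M(\deg i+1)$ units. Hence an optimal order lies in

$$
\mathcal Y=\Big\{\mathbf y\in\mathbb Z_+^V:\ \sum_iy_i\le Mn,\ \ y_i\le M(\deg i+1)\text{ for all }i\Big\}.
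$$

The maximum likelihood estimate of $P$ is the empirical distribution. The approach of [1] therefore becomes sample average approximation.

> **Plug-In Algorithm**
>
> **Step 0. (Initialization.)** Order $\mathbf y_1=\mathbf 0$ and record $\mathbf D_1$.
>
> For $t=2,\dots,T$:
>
> **Step 1. (Estimation.)** Form the empirical distribution $\hat P_{t-1}$ of the recorded demands.
>
> **Step 2. (Optimization.)** Order a maximizer $\mathbf y_t$ of $Q(\cdot,\hat P_{t-1})$ over $\mathcal Y$.
>
> **Step 3. (Update.)** Record $\mathbf D_t$.

Step 2 is an integer program, and we make no claim about its running time.

### Performance Analysis

We begin with two lemmas. The first is the usual maximal form of Hoeffding's inequality.

**Lemma 1.** *If $\mathcal F$ contains at most $J$ functions, each with values in an interval of length $B$, then*

$$
\mathbb E\max_{f\in\mathcal F}|(\hat P_t-P)f|\le B\min\Big\{1,\sqrt{\tfrac{\log(2J)}{2t}}\Big\}.
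$$

The second says that revenue is nearly a sum of local terms.

**Lemma 2.** *Let $G\in\mathcal D_\Delta$ and $k\ge1$. There are functions $f_i(\mathbf y,\mathbf d)$, $i\in V$, such that $f_i$ depends on $\mathbf y$ only through locations within distance $2k+1$ of $i$, and*

$$
|f_i|\le C,\qquad\Big|S-\sum_if_i\Big|\le\frac{Cn}{k}
$$

*on $\mathcal Y\times\{0,\dots,M\}^V$. The constant $C$ depends only on $M$ and $\Delta$.*

**Proof.** Write (1) as $\max\{\boldsymbol\mu\cdot\boldsymbol\xi:\mathbf B\boldsymbol\xi\le\mathbf b,\ \boldsymbol\xi\ge0\}$, where $\mathbf b=(\mathbf y,\mathbf d)$. Let

$$
\mathcal L(\boldsymbol\xi,\boldsymbol\lambda)=\boldsymbol\mu\cdot\boldsymbol\xi+\boldsymbol\lambda\cdot(\mathbf b-\mathbf B\boldsymbol\xi).
$$

Feasible shipments have coordinates in $[0,M]$. An optimal dual solution remains optimal when its coordinates are truncated at $1$. Thus $\mathcal L$ has saddle value $S$ on the box $Z=\{0\le\boldsymbol\xi\le M,\ 0\le\boldsymbol\lambda\le1\}$.

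The matrix $\mathbf B$ has column sums $2$ and row sums at most $\Delta+1$. Hence

$$
F(\boldsymbol\xi,\boldsymbol\lambda)=(\mathbf B^\top\boldsymbol\lambda-\boldsymbol\mu,\ \mathbf b-\mathbf B\boldsymbol\xi)
$$

is Lipschitz with constant $\Lambda=\sqrt{2(\Delta+1)}$. Starting from $\boldsymbol\zeta_1=\mathbf 0$, run the extragradient iteration

$$
\boldsymbol\zeta_h'=\mathrm{Proj}_Z\big(\boldsymbol\zeta_h-F(\boldsymbol\zeta_h)/\Lambda\big),\qquad
\boldsymbol\zeta_{h+1}=\mathrm{Proj}_Z\big(\boldsymbol\zeta_h-F(\boldsymbol\zeta'_h)/\Lambda\big).
$$

Let $(\bar{\boldsymbol\xi},\bar{\boldsymbol\lambda})$ be the average of $\boldsymbol\zeta_1',\dots,\boldsymbol\zeta_k'$. The bound of [22], rederived in Appendix A.2, gives

$$
\max_{(\boldsymbol\xi,\boldsymbol\lambda)\in Z}\big[\mathcal L(\boldsymbol\xi,\bar{\boldsymbol\lambda})-\mathcal L(\bar{\boldsymbol\xi},\boldsymbol\lambda)\big]\le\frac{\Lambda}{2k}\max_{\boldsymbol\zeta\in Z}\|\boldsymbol\zeta\|_2^2\le\frac{Cn}{k}.\tag{2}
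$$

Both $S$ and $\mathcal L(\bar{\boldsymbol\xi},\bar{\boldsymbol\lambda})$ lie between $\min_{\boldsymbol\lambda}\mathcal L(\bar{\boldsymbol\xi},\boldsymbol\lambda)$ and $\max_{\boldsymbol\xi}\mathcal L(\boldsymbol\xi,\bar{\boldsymbol\lambda})$. They therefore differ by at most $Cn/k$.

Assign to location $i$ the variables $\xi_{ij}$ and its two dual variables. Projection onto $Z$ is coordinatewise, so each update at $i$ uses only $(y_i,d_i)$ and variables at $i$ and its neighbors. The averaged variables at $i$ thus depend only on data within distance $2k$.

Let $f_i$ collect the terms $\mu_{ij}\bar\xi_{ij}$ of $\mathcal L(\bar{\boldsymbol\xi},\bar{\boldsymbol\lambda})$, together with the two constraint terms of $i$. These functions are bounded and have the required locality. $\square$

**Theorem 1.** *Under Assumptions 1 and 2, the plug-in algorithm satisfies the following bounds for all costs and all $P$.*

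*(a) On every graph, $R_T=O(n\min\{T,\sqrt{nT}\})$.*

*(b) On $\mathcal D_\Delta$, $R_T=O(nT/\log T)$.*

*(c) On $\mathcal S(\sigma,A,\Delta)$,*

$$
R_T=\begin{cases}O(n\sqrt T),&\sigma<1/2,\\ O(n\sqrt T\log T),&\sigma=1/2,\\ O(nT^\sigma),&1/2<\sigma<1.\end{cases}
$$

**Proof.** Let $\varepsilon_t=\mathbb E\max_{\mathbf y\in\mathcal Y}|(\hat P_t-P)S(\mathbf y,\cdot)|$. Since $\mathbf y_t$ maximizes the empirical profit,

$$
R_T\le Mn+2\sum_{t<T}\varepsilon_t.\tag{3}
$$

(a) We have $|\mathcal Y|\le2^{(M+1)n}$ and $0\le S\le Mn$. Lemma 1 gives $\varepsilon_t=O(n\min\{1,\sqrt{n/t}\})$.

(b) A ball of radius $2k+1$ has at most $(\Delta+1)^{2k+1}$ vertices, and each $y_i$ takes a bounded number of values. Applying Lemma 1 separately to each $f_i$ of Lemma 2 gives

$$
\varepsilon_t\le Cn\Big(\frac1k+\frac{(\Delta+1)^k}{\sqrt t}\Big).
$$

With $k=\lceil\log(t+1)/(4\log(\Delta+1))\rceil$, we get $\varepsilon_t=O(n/\log(t+1))$.

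(c) Let $S_U$ be the revenue of the subnetwork induced by $U\subseteq V$. Starting with $U=V$, remove a separator $X_U$ of size at most $A|U|^\sigma$ and recurse on the remaining components $U'$. Put $f_U=S_U-\sum_{U'}S_{U'}$. The terms telescope, so $S=\sum_Uf_U$.

Plans for the components combine into a plan for $U$, so $f_U\ge0$. Every sale involving $X_U$ serves demand in $X_U$ or at a neighbor of $X_U$. Hence $f_U\le M(\Delta+1)A|U|^\sigma$. Since $f_U$ depends on only $|U|$ coordinates of $\mathbf y$, Lemma 1 bounds its contribution to $\varepsilon_t$ by $C|U|^\sigma\min\{1,\sqrt{|U|/t}\}$.

Let $\ell_j=(3/2)^j$. The sets $U$ with $\ell_j\le|U|<\ell_{j+1}$ are disjoint, because each recursion step shrinks the size by a factor of at least $3/2$. There are therefore at most $n/\ell_j$ of them, and

$$
\varepsilon_t\le Cn\Big(t^{-1/2}\sum_{\ell_j\le t}\ell_j^{\sigma-1/2}+\sum_{\ell_j>t}\ell_j^{\sigma-1}\Big).
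$$

In the three cases, this is $O(nt^{-1/2})$, $O(nt^{-1/2}\log(2t))$ and $O(nt^{\sigma-1})$, respectively.

Substituting each bound into (3) completes the proof. $\square$

## 6. Lower Bounds

The lower bounds use only demands in $\{0,1\}^V$. The idea is to hide a long message in the demand distribution, so that one period reveals information about at most one bit. A good order must encode the message, and each wrong bit causes losses in many places at once.

### 6.1. From Codes to Networks

**Definition 1.** A *$(K,N)$ path code* consists of:

- a digraph $\Gamma$ without loops or parallel arcs, with in-degrees and out-degrees at most $2$, whose $|\Gamma|$ vertices are called *cells*;
- for each $s\in\{1,\dots,K\}$, a family $\mathcal P_s$ of $N$ vertex-disjoint directed paths;
- for each message $x\in\mathbb F_2^K$, a bit $z_a(x)$ at each cell $a$, such that the bits along every path of $\mathcal P_s$ sum to $x_s$ in $\mathbb F_2$.

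Fix $c>0$ and $\tau\ge0$ with $c+\tau<1$. Put

$$
m=\lceil1/c\rceil,\qquad g=\min\{c,1-\tau-c\},\qquad\alpha=\frac{g}{4(1-\tau)}\le\frac18 .
$$

**The network $H(\Gamma)$.** Each cell $a$ has four locations $(a,i,j)$, $i,j\in\mathbb F_2$, called *depots*. We view them as a $2\times2$ matrix. There are three kinds of *sites*:

- $\mathrm{Row}(a,i)$ is adjacent to the two depots $(a,i,\cdot)$;
- $\mathrm{Col}(a,j)$ is adjacent to the two depots $(a,\cdot,j)$;
- for each arc $a\to a'$, $\mathrm{Link}(a,a',j)$ is adjacent to the four depots $(a,\cdot,j)$ and $(a',j,\cdot)$.

Each site is represented by $m$ locations with these neighbors, called its *copies*. All lanes cost $\tau$, and stock may be ordered at every location. The network has at most $(4+8m)|\Gamma|$ locations and maximum degree at most $6m$.

**The demand.** A *pattern* is one of the following sets of sites.

- The *row pattern* contains all row sites.
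- The *column pattern* contains all column sites.
- For $\beta\in\mathbb F_2$, the *test pattern* $(s,\beta)$ is built path by path. For each path $(a_1,\dots,a_L)\in\mathcal P_s$, it contains $\mathrm{Row}(a_1,0)$, both link sites of every arc of the path, and $\mathrm{Col}(a_L,\beta+1)$. For each cell outside these paths, it contains both row sites.

Every pattern has $2|\Gamma|$ sites. For $\boldsymbol\theta\in[-1/2,1/2]^K$, the distribution $P_{\boldsymbol\theta}$ first draws a pattern. The row and column patterns each have probability $(1-\alpha)/2$. The test $(s,\beta)$ has probability $\alpha(1+(-1)^\beta\theta_s)/(2K)$. It then draws a uniform index in $\{1,\dots,m\}$ and places one unit of demand at that copy of every site in the pattern.

**Lemma 3.** *For a $(K,N)$ path code, every policy on $H(\Gamma)$ satisfies*

$$
\sup_{\boldsymbol\theta}R_T(\phi,P_{\boldsymbol\theta})\ge\frac{3g}{64}N\min\{T,\sqrt{KT}\}.
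$$

**Proof.** Let $\gamma=\frac12\min\{1,\sqrt{K/T}\}$. For $x\in\mathbb F_2^K$, write $P_x$ for the distribution with $\theta_s=(-1)^{x_s}\gamma$.

*Step 1: stock at sites does not help.* The neighbors of a copy are depots, which have no demand. Stock at a copy can therefore serve only that copy, which has demand with probability at most $1/m\le c$. Deleting this stock does not reduce expected profit. We may thus assume that all stock is at depots.

If $\nu$ units are sold, the profit equals $2|\Gamma|(1-\tau-c)$ minus the *loss*

$$
(1-\tau-c)\,(2|\Gamma|-\nu)+c\Big(\sum_iy_i-\nu\Big).
$$

So each unserved customer costs $1-\tau-c$, and each unsold unit costs $c$.

*Step 2: the row and column patterns.* Call a cell *good* if its stock is a permutation matrix. A good cell $a$ represents a bit $e_a$, in the sense that $(a,i,j)$ is stocked exactly when $j=i+e_a$.

Let $b(\mathbf y)$ be the number of cells that are not good. Since orders are integers, each such cell has a row or column whose sum differs from $1$. The losses under the row and column patterns therefore add up to at least $g\,b(\mathbf y)$. Both vanish if $b(\mathbf y)=0$.

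*Step 3: the test patterns.* Under the test $(s,\beta)$, the loss is a sum of nonnegative terms, one for each path of $\mathcal P_s$ and one for each remaining cell.

Consider a path $(a_1,\dots,a_L)$ whose cells are all good, and call $\sum_he_{a_h}$ its *parity*. Its $2L$ units form two tracks. Track $i$ consists of the depots $(a_h,i_{h-1},i_h)$, where $i_0=i$ and $i_h=i_{h-1}+e_{a_h}$. Each link site of the path is adjacent to exactly two stocked depots, and these are consecutive on one track. Thus each track has $L$ units and $L-1$ link customers.

The customer at $\mathrm{Row}(a_1,0)$ is attached to the start of track $0$. The customer at $\mathrm{Col}(a_L,\beta+1)$ is attached to the end of the track with $i_L=\beta+1$. There are two cases.

- If the parity is $\beta$, each track gets one of these two customers. Both tracks are perfectly matched, and the loss is $0$.
- Otherwise, track $0$ gets both. Exactly one customer is unserved and one unit is unsold, so the loss is $1-\tau$.

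Let $N_s(\mathbf y,\beta)$ count the paths of $\mathcal P_s$ that have only good cells and parity $\beta$. The loss under $(s,\beta)$ is at least $(1-\tau)N_s(\mathbf y,\beta+1)$, with equality if $b(\mathbf y)=0$. Since the paths are disjoint,

$$
0\le N-N_s(\mathbf y,0)-N_s(\mathbf y,1)\le b(\mathbf y).\tag{4}
$$

*Step 4: the optimality gap.* We have $\alpha(1-\tau)=g/4$ and $(1-\alpha)g/2\ge g/4$. Hence the expected loss of $\mathbf y$ under $P_x$ is at least

$$
\frac g{4K}\sum_s\Big[b(\mathbf y)+\frac{1+\gamma}2N_s(\mathbf y,x_s+1)+\frac{1-\gamma}2N_s(\mathbf y,x_s)\Big].
$$

By (4), this is at least

$$
\frac g{4K}\sum_s\Big[\frac{1-\gamma}2N+\gamma\big(N-N_s(\mathbf y,x_s)\big)\Big].
$$

Let $\mathbf y^x$ be the order in which every cell is good and $e_a=z_a(x)$. Its expected loss is exactly $g(1-\gamma)N/8$. So $\mathbf y^x$ is optimal, and

$$
Q(\mathbf y^x,P_x)-Q(\mathbf y,P_x)\ge\frac{g\gamma}{4K}\sum_s\big(N-N_s(\mathbf y,x_s)\big).\tag{5}
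$$

*Step 5: information.* We use Assouad's argument [28]. If $x$ and $x'$ differ only in coordinate $s$, then

$$
\mathrm{KL}(P_x\|P_{x'})\le\frac\alpha K\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{\gamma^2}{3K}\le\frac1{12T}.
$$

By Pinsker's inequality, the laws of $\mathbf y_t$ under the two distributions are within total variation distance $1/4$. Put $\psi=N_s(\mathbf y_t,x_s)/N$. By (4), $1-N_s(\mathbf y_t,x_s')/N\ge\psi$. Moreover, $\mathbb E_x[1-\psi]+\mathbb E_{x'}[\psi]\ge3/4$.

It follows that $\mathbb E_x[N-N_s(\mathbf y_t,x_s)]$, averaged over all $x$, is at least $3N/8$. By (5), the average regret is at least $3g\gamma NT/32$, which is the claimed bound. $\square$

**Remark 1.** The family $P_{\boldsymbol\theta}$ is identifiable. Its Fisher information is diagonal with entries $\alpha/(K(1-\theta_s^2))$, so it is bounded and positive definite, as required in [1]. Lemma 3 holds even when the firm knows this parametric family.

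**Remark 2.** Suppose every decoding path has at least two cells. Then half a unit at every depot has zero loss under every pattern. In a test, each interior depot splits its stock equally between its two links, and each end cell gives its link sites what its end customer leaves. With half units, the problem therefore needs no data.

Next we transfer the bound to other graphs.

**Lemma 4.** *Let $H=H(\Gamma)$ be built from a $(K,N)$ path code with $c=\tau=1/3$. If $H$ is a minor of $G$, then*

$$
R_T^*(G)\ge\tfrac1{64}N\min\{T,\sqrt{KT}\}.
$$

**Proof.** Close the lanes of $H$ that lead from sites to depots. They were never used in Lemma 3.

Root each tree $\mathcal T_v$ of the minor, and call its other $n_v$ vertices *relays*. Give the root the demand of $v$, and give each relay demand $1$ in every period. Vertices outside the trees have no demand. Set $c=1/3$ and open only the following lanes:

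- within a depot's tree, the lanes directed away from the root, at cost $0$;
- within a copy's tree, the lanes directed toward the root, at cost $0$;
- for each edge of $H$, one lane from the depot's tree to the copy's tree, at cost $1/3$.

Given an order $\mathbf y'$ on $G$, let $Y_v$ be its total on $\mathcal T_v$, and put $y_v=(Y_v-n_v)^+$. Write $\mathbf n=(n_v)_v$, and let $\mathbf d'$ be the demand on $G$ corresponding to $\mathbf d$. We claim that

$$
\Pi_G(\mathbf y',\mathbf d')\le\Pi_H(\mathbf Y,\mathbf d+\mathbf n)\le\Pi_H(\mathbf y+\mathbf n,\mathbf d+\mathbf n)\le\Pi_H(\mathbf y,\mathbf d)+(1-c)\sum_vn_v.\tag{6}
$$

The first inequality follows by contracting the trees.

For the second, suppose $Y_v<n_v$. Some customer at $v$ is then unserved or served through a lane. An extra unit at $v$ raises revenue by at least $\tau=c$, so it does not lower profit.

For the third, note that no location of $H$ can both send and receive. If local sales at $v$ were below both its stock and its demand, reassigning one unit to a local sale would raise revenue. An optimal plan thus sells at least $n_v$ units locally at each $v$. Removing these sales leaves a plan for $(\mathbf y,\mathbf d)$.

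Now stock $\mathbf y^x$ at the roots and one unit at each relay. Every shipment in an optimal integer plan on $H$ lifts to a directed path between two roots. These paths are disjoint, since each depot has at most one unit and each copy has at most one customer. Each relay on a path sends its own unit and receives its predecessor's. So this order makes the two ends of (6) equal, with $\mathbf y=\mathbf y^x$.

Consequently, under each $P_x$, a policy on $G$ has at least the regret of the policy $\mathbf y_t$ that it induces on $H$. The proof of Lemma 3, with $g=1/3$, gives the result. $\square$

For $c=1/3$, the graph $H(\Gamma)$ has at most $28|\Gamma|$ vertices, at most $72|\Gamma|$ edges, and degree at most $18$. Replace each vertex by a path with one vertex per incident edge. The resulting graph $H_3(\Gamma)$ has maximum degree at most $3$ and contains $H(\Gamma)$ as a minor.

Assign each vertex of $H_3(\Gamma)$ to its cell, with link sites assigned to the tail of their arc. Each cell receives at most $144$ vertices. Adjacent vertices are assigned to equal or adjacent cells.

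### 6.2. Two Path Codes

Both codes are layered. The cells are the pairs $(h,w)\in\{1,\dots,L\}\times W$. For each $h<L$, we choose two permutations $\pi_{h,0},\pi_{h,1}$ of $W$. There are arcs from $(h,w)$ to $(h+1,\pi_{h,0}(w))$ and to $(h+1,\pi_{h,1}(w))$. Selecting one permutation at each step gives $N=|W|$ disjoint paths.

**Lemma 5.** *For every $k\ge1$, there is a path code with $K=2^k$, $N=2^K$ and $|\Gamma|=(2k+2)N$.*

**Proof.** We route the Hadamard decoder. Index the message by $\mathbb F_2^k$, and let $W$ be the set of functions $w:\mathbb F_2^k\to\mathbb F_2$. Write $\mathbf 1_s$ for the indicator function of $s$.

At step $j\le k$, the two choices are the identity and $w\mapsto w(\cdot+\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector. Step $k+1$ always adds $\mathbf 1_0$. The last $k$ steps repeat the first $k$. Cells in the first and last layers carry $\sum_sw(s)x_s$, and all other cells carry $0$.

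To decode $x_s$, shift by $s$ in both groups of $k$ steps. The path starting at $w$ then ends at $w+\mathbf 1_s$, so its bits sum to $x_s$. $\square$

**Lemma 6.** *(a) Let $q=2^r$ and $2\le k\le q$. There is a layered path code with*

$$
N=q^k,\qquad K\ge(q/2k)^k,\qquad|\Gamma|\le qrkN .
$$

*The arcs between consecutive layers form disjoint complete bipartite graphs with two cells on each side.*

*(b) For every large integer $u$, one of these codes has $|\Gamma|\le u$ and $K,N\ge u^{1-o(1)}$.*

**Proof.** (a) We route the Reed–Muller decoder. Choose $I\subseteq\mathbb F_q$ of size $\lfloor q/k\rfloor\ge q/2k$, and index the message by $I^k$. By interpolation, there is a polynomial $f_x$ on $W=\mathbb F_q^k$ with $f_x(s)=x_s$ for $s\in I^k$, and with total degree at most $k(|I|-1)\le q-2$.

A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Let $\omega_1,\dots,\omega_{q-1}$ be the nonzero field elements. Since the characteristic is $2$,

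$$
x_s=\sum_{j=1}^{q-1}f_x(s+\omega_ja)\qquad\text{for every }a\in W.\tag{7}
$$

Fix an $\mathbb F_2$-linear map $\chi:\mathbb F_q\to\mathbb F_2$ with $\chi(1)=1$. Create $q-1$ *query layers*. In the $j$th, position $w$ carries $\chi(f_x(\omega_jw))$.

Between consecutive query layers, insert $rk$ steps, one for each vector in an $\mathbb F_2$-basis of $W$. Each step either keeps $w$ or adds its basis vector. These steps can realize any translation, and their arcs have the stated form. Cells outside the query layers carry $0$. There are $(q-2)rk+1\le qrk$ layers.

To decode $x_s$, translate by $s/\omega_j+s/\omega_{j+1}$ after the $j$th query layer. Each path then meets the query layers at the positions $a+s/\omega_j$, for some fixed $a\in W$. Applying $\chi$ to (7) shows that its bits sum to $x_s$.

(b) Let $\lambda=\log_2u$, $r=\lceil\sqrt{\lambda\log_2\lambda}\rceil$ and $k=\lfloor\lambda/r\rfloor-2$. For large $u$, we have $2\le k\le\lambda\le q$ and $u/q^3\le N\le u/q^2$. Hence $|\Gamma|\le\lambda u/q\le u$. Also $K\ge N/(2k)^k$. Both $q^3$ and $(2k)^k$ are $2^{O(\sqrt{\lambda\log\lambda})}=u^{o(1)}$. $\square$

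### 6.3. Minimax Regret

All results below are under Assumptions 1 and 2.

**Theorem 2.** *(a) For every fixed $\Delta\ge3$,*

$$
\rho_T(\mathcal D_\Delta)=\Theta(T/\log T).
$$

*(b) For fixed $\delta\in(0,1)$ and all large $T$, some $G\in\mathcal D_3$ with $n\le T^{1+\delta}$ locations has*

$$
R_T^*(G)=\Omega\big(nT/(\log T)^{2+2/\delta}\big).
$$

*(c) Fix $c>0$ and $\tau\ge0$ with $c+\tau<1$. Both lower bounds also hold on networks of degree at most $6\lceil1/c\rceil$ with purchase cost $c$ and with every lane costing $\tau$.*

**Proof.** (a) The upper bound is Theorem 1(b). For the lower bound, use Lemma 5 with $k=\lceil\log_2T\rceil$, so that $K\ge T$. The graph $H_3(\Gamma)$ has at most $144(2k+2)N$ vertices. By Lemma 4, its minimax regret is at least $NT/64$.

(b) Let $\lambda=\log_2T$ and $B=1+2/\delta$. Choose a power of two $q\in[\lambda^B,2\lambda^B)$, and put $k=\lceil\lambda/\log_2(q/2\lambda)\rceil$. For large $T$, we have $2\le k\le\lambda\le q$. Lemma 6(a) then gives

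$$
K\ge(q/2\lambda)^k\ge T,\qquad N=T^{B/(B-1)+o(1)}=T^{1+\delta/2+o(1)},\qquad\frac{|\Gamma|}N\le q\log_2N=O(\lambda^{B+1}).
$$

Apply Lemma 4 to $H_3(\Gamma)$.

(c) Use the same two codes, and apply Lemma 3 directly to $H(\Gamma)$. $\square$

For the costs in the experiments of [1], namely $c=0.3$ and $\tau=0.1$ after normalization, part (c) uses degree at most $24$.

The rate in part (a) is unchanged if only sales are observed. The lower bound still applies, since sales are determined by orders, demands and the firm's own shipments. For the upper bound, order $M$ everywhere for $\lceil\sqrt T\rceil$ periods, which reveals demand, and then commit to the plug-in order. By the proof of Theorem 1(b), the regret is $O(n\sqrt T+nT/\log T)$.

**Theorem 3.** *Fix $\Delta\ge3$, $A\ge1152$ and $0\le\sigma<1$. Then*

$$
\rho_T\big(\mathcal S(\sigma,A,\Delta)\big)=T^{\max\{\sigma,1/2\}+o(1)}.
$$

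*For $\sigma<1/2$, the order is exactly $\Theta(\sqrt T)$.*

**Proof.** Theorem 1(c) gives the upper bounds. A single cell is a $(1,1)$ path code. Its graph $H_3(\Gamma)$ has at most $144$ vertices and so belongs to the class. Lemma 4 then gives $\Omega(\sqrt T)$. It remains to treat $\sigma>1/2$.

*The code.* Let $u=\lceil T^\sigma\rceil$ and $\kappa=\lceil u^{(1-\sigma)/\sigma}\rceil$, so that $\kappa u=\Theta(T)$. Take the $(K_0,N)$ code $\Gamma_0$ of Lemma 6(b). Replace each cell $a$ by a chain with cells $o_0(a),\dots,o_\kappa(a)$ and $p_1(a),\dots,p_\kappa(a)$, and with arcs

$$
o_{j-1}\to o_j,\qquad o_{j-1}\to p_j\to o_j\qquad(1\le j\le\kappa).
$$

The old arcs now enter at $o_0$ and leave from $o_\kappa$. Call the new digraph $\Gamma$.

Encode $\kappa$ messages $x^1,\dots,x^\kappa$ by placing $z_a(x^j)$ at $p_j(a)$ and $0$ at every $o$-cell. To decode $x^j_s$, follow the paths of $\mathcal P_s$ and take only the $j$th detour in each chain. This is a path code with

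$$
K=\kappa K_0\ge T^{1-o(1)},\qquad N\ge T^{\sigma-o(1)},\qquad|\Gamma|=O(T).
$$

By Lemma 4, the regret per location on $H_3(\Gamma)$ is at least $T^{\sigma-o(1)}$.

*The separators.* Consider a set of $\ell$ cells of $\Gamma$. For some $j\in\{1,\dots,\kappa\}$, the number of cells of the form $o_j(a)$ in this set is at most

$$
\min\{\ell/\kappa,u\}\le(\ell/\kappa)^\sigma u^{1-\sigma}\le\ell^\sigma .
$$

Deleting all cells $o_j(a)$ cuts every chain. By the form of the arcs in Lemma 6(a), each remaining component consists of at most four pieces of chains, joined through at most four end cells. A chain has treewidth $2$, and adding a vertex raises treewidth by at most one. Each component thus has treewidth at most $6$, and the $\ell$ cells induce treewidth at most $\ell^\sigma+6$.

An $\ell$-vertex subgraph of $H_3(\Gamma)$ is assigned to at most $\ell$ cells. In a tree decomposition for those cells, replace each cell by its vertices. This gives a tree decomposition of the subgraph with bags of size at most $144(\ell^\sigma+7)\le1152\ell^\sigma$. By Fact 1, $H_3(\Gamma)\in\mathcal S(\sigma,1152,3)$. $\square$

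Theorem 3 concerns the worst graph with a given separator exponent. The next result applies to every subgraph-closed class of bounded degree.

**Theorem 4.** *Let $\mathcal G\subseteq\mathcal D_\Delta$ be closed under taking subgraphs. Then $\rho_T(\mathcal G)=O(T^\beta)$ for some $\beta<1$ if and only if $\mathcal G\subseteq\mathcal S(\sigma,A,\Delta)$ for some $\sigma<1$ and $A\ge1$.*

**Proof.** Sufficiency follows from Theorem 1(c).

Suppose no such $\sigma$ and $A$ exist, and fix $\delta\in(0,1/4)$. With $l=\lceil n^\delta\rceil$ and $h=\lceil n^{1/4}\rceil$, the separator in Fact 2 has size $O(n^{1-\delta})$. If all large graphs of $\mathcal G$ had such a separator, then $\mathcal G$ would lie in some $\mathcal S(1-\delta,A,\Delta)$. So arbitrarily large graphs $G\in\mathcal G$ contain the complete graph on $h$ vertices as a minor, with trees of radius at most $l\log_2n$.

Let $T=u=\lfloor h/28\rfloor$, and take the code of Lemma 6(b). The graph $H(\Gamma)$ has at most $h$ vertices and degree at most $18$. Assign a tree to each of its vertices, and keep only the paths from the tree's center to the endpoints of the required edges. This yields a subgraph $G'\in\mathcal G$ that has $O(Tn^\delta\log n)$ vertices and contains $H(\Gamma)$ as a minor.

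By Lemma 4, $R_T^*(G')\ge T^{2-o(1)}$. Since $n=\Theta(T^4)$, we obtain $\rho_T(\mathcal G)\ge T^{1-4\delta-o(1)}$ along an unbounded sequence of horizons. As $\delta$ is arbitrary, no exponent below one is possible. $\square$

**Theorem 5.** *Fix $\Delta$ and $\varphi\in(0,1)$. For every $n$-vertex $\varphi$-expander $G\in\mathcal D_\Delta$,*

$$
R_T^*(G)=n^{1-o(1)}\min\{T,\sqrt{nT}\},
$$

*where $o(1)\to0$ as $n\to\infty$, uniformly in $G$ and $T$.*

**Proof.** The upper bound is Theorem 1(a). The graph $H(\Gamma)$ has at most $100|\Gamma|$ vertices and edges in total. By Fact 3, it is a minor of $G$ for the code of Lemma 6(b) with a suitable $u=\Theta(n/\log n)$. Then $K,N\ge n^{1-o(1)}$, and Lemma 4 gives the lower bound. $\square$

Thus, in any extension of the $O(\sqrt T)$ bound of [1] to whole units on general networks, the constant must grow like $n^{3/2-o(1)}$.

The optimal orders in Lemma 3 all use exactly $2|\Gamma|$ units, so that lemma also holds when the total stock is fixed. Combined with Lemma 6(b), it shows that the sampling error $O(Q\sqrt{n\log n/t})$ of [15], measured against the best integer placement, is optimal up to a factor $n^{o(1)}$ when $Q=\Theta(n)$ and $t\ge n$.

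## 7. Conclusions

With whole units and correlated demand, the structure of a sparse transshipment network governs how quickly good orders can be learned. The worst-case regret per location is of order $\sqrt T$ when separators are very small. It becomes $T^{\sigma+o(1)}$ when the separator exponent $\sigma$ exceeds $1/2$, and it reaches $\Theta(T/\log T)$ over all networks of a fixed degree $\Delta\ge3$. Expanders, which are attractive for pooling, are nearly the hardest networks to learn. Either divisible stock or independent demands removes the effect.

These are worst-case statements, and the hard demand distributions are highly structured. Three questions remain open. First, we do not know whether the factor $\log T$ is needed on planar networks. Second, the $T^{o(1)}$ and $n^{o(1)}$ gaps come from the Reed–Muller code, and better path codes would narrow them. Third, the exact exponents for separator classes are unknown when only sales are observed.

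## Appendix A

### Appendix A.1. Proof of Proposition 1

(a) The profit is concave in $\mathbf y$. An optimal dual solution in $[0,1]^{2n}$ provides a supergradient in $[-1,1]^V$. An optimal order lies in $[0,M(\Delta+1)]^V$. Both the gradient norm and the diameter are $O(\sqrt n)$, so projected online gradient ascent [29] has regret $O(n\sqrt T)$.

(b) Use the product of the empirical marginals in Step 1 of the algorithm. We have $|S(\mathbf y,\mathbf d)-S(\mathbf y,\mathbf d')|\le\|\mathbf d-\mathbf d'\|_1$. Let $F_i$ and $\hat F_i$ be the true and empirical marginal distribution functions. Coupling each coordinate by quantiles bounds the estimation error, uniformly in $\mathbf y$, by

$$
\sum_i\sum_{j=0}^{M-1}|\hat F_i(j)-F_i(j)|.
$$

After $t$ periods, its expectation is at most $Mn/(2\sqrt t)$. Summing as in (3) gives the result. $\square$

### Appendix A.2. Proof of Inequality (2)

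Fix $\boldsymbol\zeta=(\boldsymbol\xi,\boldsymbol\lambda)\in Z$. The two projections and the Lipschitz bound give

$$
\begin{aligned}
\tfrac2\Lambda\langle F(\boldsymbol\zeta'_h),\boldsymbol\zeta_{h+1}-\boldsymbol\zeta\rangle&\le\|\boldsymbol\zeta_h-\boldsymbol\zeta\|^2-\|\boldsymbol\zeta_{h+1}-\boldsymbol\zeta\|^2-\|\boldsymbol\zeta_h-\boldsymbol\zeta_{h+1}\|^2,\\
\tfrac2\Lambda\langle F(\boldsymbol\zeta_h),\boldsymbol\zeta'_h-\boldsymbol\zeta_{h+1}\rangle&\le\|\boldsymbol\zeta_h-\boldsymbol\zeta_{h+1}\|^2-\|\boldsymbol\zeta'_h-\boldsymbol\zeta_{h+1}\|^2-\|\boldsymbol\zeta_h-\boldsymbol\zeta'_h\|^2,\\
\tfrac2\Lambda\langle F(\boldsymbol\zeta'_h)-F(\boldsymbol\zeta_h),\boldsymbol\zeta'_h-\boldsymbol\zeta_{h+1}\rangle&\le\|\boldsymbol\zeta_h-\boldsymbol\zeta'_h\|^2+\|\boldsymbol\zeta'_h-\boldsymbol\zeta_{h+1}\|^2 .
\end{aligned}
$$

Adding these and summing over $h\le k$ yields $\sum_h\langle F(\boldsymbol\zeta_h'),\boldsymbol\zeta'_h-\boldsymbol\zeta\rangle\le\Lambda\|\boldsymbol\zeta\|^2/2$. For $\boldsymbol\zeta'_h=(\boldsymbol\xi',\boldsymbol\lambda')$, the summand equals $\mathcal L(\boldsymbol\xi,\boldsymbol\lambda')-\mathcal L(\boldsymbol\xi',\boldsymbol\lambda)$. Since $\mathcal L$ is affine in each argument, dividing by $k$ proves (2). $\square$
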